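# How Much SGD Reduces Shortcut Learning: Exact Laws for the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Small batches and large learning rates often make a classifier less dependent on spurious features. Mirzaie et al. (2026) explained this in the four-point model by bounding the minimizer of a modified loss. We analyze the iterates themselves. For normalized SGD with random reshuffling, we find the first-order shift of the time-averaged shortcut weight exactly, with an error that is uniform in the sample size $n$ and batch size $b$. Under the exponential loss and a small learning rate $\epsilon$, the shift is $-\Theta(\epsilon/b)$ for every minority fraction, every shortcut scale and every batch size below $n$. Under the logistic loss, it can change sign as the epoch grows. With high-dimensional noise features, the effect is of order one: worst-group accuracy jumps from 0 to 1 at a sharp value of $\epsilon n/b$, while gradient descent has vanishing worst-group accuracy at every learning rate and stopping time.

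## 1 Introduction

A classifier should remain accurate when incidental correlations in its training data change. This can fail even when an invariant feature determines the label, because a shortcut that agrees with most labels enlarges most margins and so lowers the loss (Nagarajan et al., 2021; Puli et al., 2023).

The optimizer affects how much of the shortcut is learned. Mirzaie et al. (2026) attributed the benefit of small batches and large learning rates to the implicit regularization of stochastic gradient descent (SGD). Their proof locates the minimizer of a modified loss, and it assumes that this loss describes the constrained algorithm. This leaves open where the iterates go, and whether the effect can be large enough to repair worst-group accuracy (WGA).

### 1.1 Four-Point Data Generating Model

**Definition 1.1** (Four-Point Model). Fix $\rho\in(0,\frac12)$ and $B>0$. The label $y$ is uniform on $\{\pm1\}$. The attribute $z$ equals $-y$ with probability $\rho$ (the minority group) and $y$ otherwise. The input is $X=(y,Bz)$.

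Let $x_\pm=(1,\pm B)$. A batch with minority fraction $r$ has loss
$$C_r(w)=(1-r)\,\ell(w^\top x_+)+r\,\ell(w^\top x_-),\qquad w=(w_y,w_z).$$
We assume that $\ell$ is smooth, $\psi\triangleq-\ell'>0$ and $\ell''>0$. Examples are the exponential loss $e^{-x}$ and the logistic loss $\log(1+e^{-x})$. Let $q$ be the minority fraction of the $n$ training samples, $p=1-q$ and $C=C_q$. Let $w^*$ minimize $C$ on the unit ball.

Mirzaie et al. place the constrained dynamics on the unit circle. We therefore study
$$w^{(0)}=0,\qquad w^{(t+1)}=\frac{w^{(t)}-\epsilon\nabla C_{r_t}(w^{(t)})}{\|w^{(t)}-\epsilon\nabla C_{r_t}(w^{(t)})\|}.\tag{1}$$
Each epoch uses a fresh uniform shuffle, cut into $m=n/b$ batches of size $b$, and $r_t$ is the minority fraction of batch $t$. Gradient descent (GD) is the case $b=n$.

### 1.2 Our Contribution

Theorem 3.2 of Mirzaie et al. assumes the exponential loss, $\rho\in(\frac1{100},\frac13)$, $B\ge\frac32\log\frac{1-\rho}{\rho}$, $n\gtrsim b^3$ and small $\epsilon$. It bounds the shift of $w_z$ from above by
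$$C_1\epsilon\sqrt{\rho(1-\rho)}-\frac{C_2B\epsilon}{b\sqrt{\rho(1-\rho)}}+O(\epsilon^2+B^{-1}),\tag{2}$$
and they infer a benefit for $b$ up to order $B$. We improve this in four ways.

- **An equality for the iterates.** We obtain the exact first-order shift for every loss as above. The allowed learning rates do not depend on $n$ or $b$, and there is no $O(B^{-1})$ remainder (Theorem 3.2).
- **All parameters.** For the exponential loss, the shift is negative for all $\rho<\frac12$, $B>0$ and $b<n$, with a sample size independent of $b$. For the logistic loss this is false (Theorem 3.3 and Corollary 3.4).
- **A stronger result for the modified loss.** Its minimizer has a smaller shortcut weight at every $\epsilon>0$, for batches up to order $B^2$ (Proposition 3.5).
- **A change in accuracy.** With noise features, SGD raises WGA from 0 to 1, and no tuning of GD does so (Theorem 3.6).

## 2 The Core Idea: SGD Reweights the Groups

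Write $w(\theta)=(\cos\theta,\sin\theta)$, $w^*=w(\theta^*)$ and $\mu_\pm=\cos\theta\pm B\sin\theta$. The negative gradients of the two groups differ by a vector with tangential and radial components
$$D=\psi(\mu_+)\mu_+'-\psi(\mu_-)\mu_-',\qquad E=\psi(\mu_+)\mu_+-\psi(\mu_-)\mu_- .$$
At $\theta^*$, define $H=\partial_\theta^2C(w(\theta))$ and $A=E+D'/2$.

Every nonzero iterate minimizes $C_\varrho$ on the ball for exactly one $\varrho\in[0,1]$, which we call its *effective minority fraction*. Its shortcut weight is $W(\varrho)$ for a smooth decreasing function $W$.

In the coordinate $\eta=\int d\theta/D$, the batch noise is additive to first order. This is the classical Lamperti transformation for diffusions. One step becomes
$$\eta_{t+1}-\eta_t\approx-h\,(r_t-\varrho_t)-\epsilon^2A\,(r_t-q)^2,\qquad h\approx\epsilon .$$
The left side averages to zero, so $\varrho_t$ exceeds $q$ on average by about $\epsilon A\operatorname{Var}(r_t)$. When $A>0$, SGD acts as if the minority were larger.

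The fraction $\varrho_t$ also fluctuates, and the curvature of $W$ turns these fluctuations into a second shift. Reshuffling suppresses this shift only when epochs are short. The modified loss does not contain it.

## 3 Main Results

For $q\in(0,\frac12)$, put
$$K_0=-AW'(q),\qquad K_\infty=K_0-\tfrac H4W''(q),$$
$$v=\frac{pq}{b}\cdot\frac{n-b}{n-1},\qquad \tau=\frac{\epsilon nH}{b},\qquad \Phi(\tau)=2\int_0^1(1-x)e^{-\tau x}dx .$$
Here $\tau$ is the length of an epoch measured in relaxation times, and $\Phi$ decreases from 1 to 0.

In the next two statements, $\epsilon_0>0$ and the implicit constants depend only on $(\ell,B,q)$, locally uniformly in $q$. The first statement is a standard property of projected methods, included as a baseline.

**Proposition 3.1** (Gradient Descent). *If $b=n$ and $\epsilon\le\epsilon_0$, then $w^{(t)}\to w^*$ geometrically.*

**Theorem 3.2** (Main Result on Stochastic Gradient Descent). *Let $\epsilon\le\epsilon_0$ and $n=mb$ with $m\ge2$. Then $T^{-1}\sum_{t<T}w_z^{(t)}$ converges almost surely to a constant $\bar w_z$, and*
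$$\bar w_z-w_z^*=-\epsilon v\Big[\Phi(\tau)K_0+\big(1-\Phi(\tau)\big)K_\infty+O\big(\min\{\sqrt\epsilon,\ \epsilon\sqrt m\}\big)\Big].\tag{3}$$

Both are proved in Appendix A.3. The next theorem determines the sign of (3). Let $u_0=\frac12\log(p/q)$.

**Theorem 3.3** (Sign and Size of the Shift).

*(a) For the exponential loss, $K_0>0$ and $K_\infty>0$ for all $q\in(0,\frac12)$ and $B>0$. As $B\to\infty$,*
$$K_0\sim\frac{(p-q)B}{4e\,(pq)^{3/2}},\qquad K_\infty\sim\frac{u_0-(p-q)}{2e\,(pq)^{3/2}B}.$$

*(b) For the logistic loss, $K_0>0$ always, but $K_\infty<0$ when $B$ is large enough in terms of $q$. The leading term of (3) then changes from negative to positive at a unique $\tau_c\in(0,\infty)$.*

**Corollary 3.4** (No Upper Bound on the Batch Size). *For the exponential loss, there are $\epsilon_0,c_1,c_2>0$, depending only on $(\rho,B)$, with the following property. If $n\ge\frac{12\log(2/\zeta)}{\rho(1-2\rho)^2}$, then with probability at least $1-\zeta$ over the data,*
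$$-c_2\,\frac\epsilon b\ \le\ \bar w_z-w_z^*\ \le\ -c_1\,\frac\epsilon b$$
*simultaneously for all $\epsilon\le\epsilon_0$ and all divisors $b<n$ of $n$.*

The proofs are in Appendix A.4. For short epochs ($\tau\ll1$), large $B$ and $b\ll n$, equation (3) recovers the negative term of (2), with $C_2=(1-2q)/(4e)$. The positive term is absent. As $\tau\to\infty$, the coefficient of $\epsilon/b$ falls by a factor of order $B^2$. Thus the size of the gain in (2) does not persist for the iterates when $n$ grows at a fixed learning rate.

We can also sharpen (2) for the object that its proof treats. Given batches with minority fractions $\rho_1,\dots,\rho_m$, of mean $q$ and variance $\nu$, the modified loss is
$$C_{\rm SGD}=C+\frac{\epsilon}{4m}\sum_k\|\nabla C_{\rho_k}\|^2 .$$

**Proposition 3.5** (Modified Loss at Every Learning Rate). *Take the exponential loss and $q\in(0,\frac12)$. Let $\hat w$ minimize $C_{\rm SGD}$ on the unit ball, and set $u=Bw_z^*$. If*
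$$\nu\ge\nu_c\triangleq\frac{p^2-q^2e^{4u}}{e^{4u}-1},$$
*then $\hat w_z<w_z^*$ for every $\epsilon>0$. For any $\nu$, we have $\hat w_z-w_z^*=\epsilon(L_0-L_1\nu)+O(\epsilon^2)$, where, as $B\to\infty$,*
$$L_0\sim\frac{u_0\sqrt{pq}}{eB},\qquad L_1\sim K_0,\qquad \nu_c\sim\frac{L_0}{L_1}\sim\frac{4u_0(pq)^2}{(p-q)B^2}.$$

The condition is therefore asymptotically sharp, and at the typical value $\nu\asymp pq/b$ it allows $b$ of order $B^2$. The coefficient $L_0$ decays like $1/B$, whereas Theorem 3.1 of Mirzaie et al. states that it has order one. This accounts for the difference between $B$ and $B^2$. The proof is in Appendix A.4.

The shifts in (3) are small, but the effect becomes large when the model can memorize. Append $d$ independent $\mathcal N(0,\sigma^2)$ coordinates to $X$. (Mirzaie et al. define this extension with $\sigma=1$ but do not analyze it.) Let $n\to\infty$ with
$$\Lambda\triangleq\frac{\sigma^2d}{n}\to\infty,\qquad\sigma^2\Lambda\log n\to0,\qquad\frac{n^2\log n}{d}\to0 .\tag{4}$$
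One example is $d=n^3$ and $\sigma^2=n^{-3/2}$.

We now run ordinary GD and reshuffled SGD from zero, **without normalization**. WGA is the smaller of the two groups' test accuracies. Let $\widetilde w(\cdot)\in\mathbb R^2$ be the gradient flow of $C_\rho$ from zero.

**Theorem 3.6** (Main Result on Worst-Group Accuracy). *Assume (4), the exponential or logistic loss, and $B^2(1-2\rho)>1$. There is $\kappa_c\in(0,\infty)$, depending only on $(\ell,\rho,B)$, such that each statement below holds with probability tending to one.*

*(a) Uniformly over all $\epsilon>0$ and $t\ge1$, GD has zero training error, $Bw_z^{(t)}/w_y^{(t)}=B^2(1-2\rho)+o(1)$, and $\mathrm{WGA}=o(1)$.*

*(b) Let $n/b\to\infty$ and $\epsilon n/b\to\kappa\in(0,\infty)$. There is a constant $c_3>0$ such that, uniformly over $m\le t\le me^{c_3\Lambda}$, SGD has zero training error, training loss at most $e^{-c_3\Lambda}$, and*
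$$(w_y^{(t)},w_z^{(t)})=\widetilde w(\kappa)+o(1),\qquad \mathrm{WGA}=\begin{cases}o(1),&\kappa<\kappa_c,\\ 1-o(1),&\kappa>\kappa_c.\end{cases}$$

*For the exponential loss, $B\widetilde w_z(\kappa)/\widetilde w_y(\kappa)$ decreases strictly from $B^2(1-2\rho)$ to $0$. Moreover $\kappa_c<\frac1{2\rho}-\frac1{2\sqrt{\rho(1-\rho)}}$, with equality in the limit $B\to\infty$.*

So under the exponential loss, the choice $\epsilon/b=1/(2\rho n)$ overcomes a shortcut of any fixed scale. The proof is in Appendix A.5.

## 4 Related Work

### 4.1 Batch Size and Learning Rate in Implicit Regularization

The modified losses are due to Barrett & Dherin (2021) and Smith et al. (2021). The second analysis needs $\epsilon m$ to be small. Beneventano (2023) computes the local drift over one epoch while allowing $\epsilon m$ times the curvature to be non-negligible.

Dieuleveut et al. (2020) expand the stationary bias under independent sampling, and we use their device of averaging the recursion in stationarity. Emmanouilidis et al. (2026) expand the bias at epoch ends for a perturbed form of reshuffling, with steps of order at most $1/m$.

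Ying et al. (2019) and Kühn & Rosenow (2023) study stationary fluctuations under reshuffling. The latter find the variance crossover for quadratic losses, and the variance formula in Lemma A.3 is a calculation of that kind. Theorem 3.2 gives the bias of a nonlinear constrained iteration throughout the crossover, and Theorem 3.3 determines its sign.

### 4.2 Batch Size and Learning Rate for Robustness

Mirzaie et al. (2026) is the closest work. Barsbey et al. (2025) link large learning rates to robustness through confidently mispredicted minority samples. LaBonte & Muthukumar (2026) prove that SGD prioritizes a shortcut in an XOR model.

### 4.3 Connection to Overparameterized Learning

The failure of max-margin classifiers on minorities is known (Sagawa et al., 2020; Behnia et al., 2022; Puli et al., 2023). Theorem 3.6(a) extends this kind of failure to all step sizes and times. Its proof adapts the idea of Chatterji & Long (2021) that nearly orthogonal samples keep comparable weights.

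Ranade & Sahai (2026) show that one large-step pass of SGD beats interpolation in a spiked regression model with a similar scaling. Theorem 3.6(b) also relies on fresh samples being unaffected by stored noise. In our setting the first pass additionally freezes later epochs, which produces the threshold in WGA.

## 5 Discussion

In the planar model with exponential loss, every batch size below $n$ reduces the average shortcut weight at small learning rates. The size of the reduction depends on the epoch length, and under the logistic loss so does its sign. With memorization, the same hyperparameters decide whether the minority is classified correctly.

These results have limits. The constant $\epsilon_0$ is not explicit. Update (1) agrees with projection onto the ball when a step leaves the ball, but it also rescales steps that land inside, and we do not analyze the variant that leaves those unchanged. Theorem 3.6(b) covers exponentially many epochs but not the limit $t\to\infty$, in which small-step SGD approaches the max-margin direction (Nacson et al., 2019).

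## A Theoretical Analysis

### A.1 Preliminaries

In A.2 and A.3, we take $\epsilon\le\epsilon_0$, and constants depend only on $\ell$, $B$ and a compact subset of $(0,\frac12)$ containing $q$. Put $\xi_t=r_t-q$ and $\delta=\min\{\sqrt\epsilon,\epsilon\sqrt m\}$, so that $\delta^2\le\epsilon\le\delta$.

Extend the independent shuffles to all $t\in\mathbb Z$. For a process $Z$ whose law is invariant under $t\mapsto t+m$, write
$$\langle Z\rangle=\frac1m\sum_{t=0}^{m-1}\mathbb EZ_t,\qquad\|Z\|_k=\sup_t\,(\mathbb E|Z_t|^k)^{1/k}.$$

If $S$ counts the marked items in $k$ draws without replacement, then $\mathbb P(|S-\mathbb ES|\ge x)\le2e^{-2x^2/k}$ (Hoeffding, 1963). Hence $S-\mathbb ES$ has $L^4$ norm $O(\sqrt k)$.

Every negative gradient is a nonzero element of the cone spanned by $x_\pm$. So for $t\ge1$, update (1) gives $w^{(t)}=w(\theta_t)$ with $\theta_t\in I\triangleq[-\arctan B,\arctan B]$.

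### A.2 Basic Lemmas

**Lemma A.1** (Effective Minority Fraction). *We have $D>0$ on $I$. The function $\varrho=\psi(\mu_+)\mu_+'/D$ maps $I$ onto $[0,1]$, with $\varrho'<0$ and $\varrho(0)=\frac12$. The point $w(\theta)$ is the unique minimizer of $C_{\varrho(\theta)}$ on the ball. At $\theta^*$, $H=-D\varrho'>0$.*

*Proof.* On $I$ we have $\mu_+'\ge0\ge\mu_-'$, and they do not vanish together. Thus $D>0$, and $\varrho$ equals $1,\frac12,0$ at the left end, the center and the right end. Direct differentiation gives
$$\partial_\theta C_r=D\,(r-\varrho).\tag{5}$$
At $r=\varrho(\theta)$ it follows that $-\nabla C_r=\lambda w$, and the first coordinate shows that $\lambda>0$. The KKT conditions and strict convexity identify $w$ as the unique minimizer. At this point, differentiating (5) gives
$$-D\varrho'=\partial_\theta^2C_r=w'^\top\nabla^2C_r\,w'+\lambda>0.\qquad\square$$

In particular, $W=\sin\circ\varrho^{-1}$ is smooth and $0<\theta^*<\arctan B$. Define
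$$\eta=\int_{\theta^*}^\theta\frac{dx}{D(x)},\qquad F(\eta)=q-\varrho(\theta).$$
Then $F(0)=0$ and $F'(0)=H$, and $F'=-D\varrho'$ lies between two positive constants.

**Lemma A.2** (One Step). *There is a number $h=\epsilon+O(\epsilon^2)$ such that a step with batch fraction $q+\xi$ sends $\eta$ to*
$$\eta^+=\eta-h\,(F(\eta)+\xi)-\epsilon^2A\xi^2+O\big(\epsilon^2(\eta^2+|\eta\xi|+\epsilon\xi^2)\big).\tag{6}$$
*Also, $0\le\partial\eta^+/\partial\eta\le1-c_0\epsilon$ for a constant $c_0>0$.*

*Proof.* Put $G=F(\eta)+\xi$. The negative gradient has tangential component $-DG$ and radial component $N=\psi(\mu_+)\mu_+-(q+\xi)E$. Hence $\theta^+=\theta-\arctan\gamma$, where $\gamma=\epsilon DG/(1+\epsilon N)$. Therefore
$$\eta^+-\eta=-\epsilon G\left[\frac1{1+\epsilon N}\cdot\frac{\arctan\gamma}{\gamma}\int_0^1\frac{D(\theta)\,dx}{D(\theta-x\arctan\gamma)}\right].$$

The bracket is smooth in $(\eta,\xi,\epsilon)$ and equals 1 at $\epsilon=0$. It can thus be written as $1-\epsilon J$ with $J$ smooth, and expansion gives $J(\eta,\xi,0)=N-\frac12D'G$. At $\eta=0$ this is affine in $\xi$ with slope $-A$. Consequently
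$$J=J(0,0,\epsilon)-A\xi+O(|\eta|+\epsilon|\xi|).$$
Taking $h=\epsilon(1-\epsilon J(0,0,\epsilon))$ gives (6). Finally, $\partial\eta^+/\partial\eta=1-\epsilon F'+O(\epsilon^2)$. $\square$

**Lemma A.3** (Reshuffling Noise). *Let $m\ge2$, $a=1-hH$ and $U_t=-h\sum_{j\ge0}a^j\xi_{t-1-j}$. Then*
$$\|\xi\|_4\lesssim b^{-1/2},\qquad\|U\|_4\lesssim\delta b^{-1/2},\qquad\langle U^2\rangle=\frac{\epsilon v}{2H}\big(1-\Phi(\tau)+O(\epsilon)\big).$$

*Proof.* Let $S_k=\sum_{j=0}^{k-1}\xi_{t-1-j}$. Complete epochs contribute zero. At most two pieces remain, each inside one epoch and involving at most $b\min(k,m)$ draws. Thus $S_k$ has $L^4$ norm $O(\sqrt{\min(k,m)/b})$, and $k=1$ gives the first bound.

Summation by parts gives $U_t=-h(1-a)\sum_{k\ge1}a^{k-1}S_k$. By the inequalities of Minkowski and Jensen,
$$\|U\|_4\lesssim h\sqrt{\min\{(1-a)^{-1},m\}/b}\lesssim\delta b^{-1/2}.$$

The hypergeometric variance is $\mathbb E\xi_t^2=v$. Within an epoch, the $\xi_t$ are exchangeable and sum to zero, so their covariances are $-v/(m-1)$. Different epochs are independent. Hence
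$$\langle\xi U\rangle=\tfrac12hv\phi,\qquad\phi\triangleq\binom m2^{-1}\sum_{0\le i<j<m}a^i .$$
Squaring $U_{t+1}=aU_t-h\xi_t$ and averaging gives
$$(1-a^2)\langle U^2\rangle=h^2v(1-a\phi).$$

It remains to prove $\phi=\Phi(\tau)+O(\epsilon)$ uniformly in $m$. We have $\phi=\mathbb Ea^\iota$, where $\iota$ is the smaller of two distinct uniform elements of $\{0,\dots,m-1\}$. Also $\Phi(\tau)=\mathbb Ee^{-\epsilon H\alpha}$, where $\alpha$ is the smaller of two independent uniform points of $[0,m)$.

With probability $1-1/m$ those points have different integer parts, and conditionally on this event $\lfloor\alpha\rfloor$ has the law of $\iota$. So there is a coupling with $\mathbb E|\iota-\alpha|\le2$. The claim follows because $x\mapsto e^{-\epsilon Hx}$ is $\epsilon H$-Lipschitz on $[0,\infty)$ and
$$|a^i-e^{-\epsilon Hi}|\lesssim i\epsilon^2e^{-\epsilon Hi/2}\lesssim\epsilon.\qquad\square$$

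### A.3 General Results

#### A.3.1 Gradient Descent

*Proof of Proposition 3.1.* Here $\xi=0$. By Lemma A.2, the update is a contraction with fixed point $\eta=0$. $\square$

#### A.3.2 Stochastic Gradient Descent

*Proof of Theorem 3.2.* The proof has four stages.

**Stationary trajectory.** Each step contracts the compact interval $\eta(I)$ by the factor $1-c_0\epsilon$. Starting at time $-T$ and letting $T\to\infty$ therefore defines a trajectory $(\eta_t)_{t\in\mathbb Z}$, which every other trajectory approaches geometrically. It is a function of the i.i.d. shuffles that commutes with shifts by an epoch. The ergodic theorem gives almost sure convergence of the time average to
$$\bar w_z=\langle W(q-F(\eta))\rangle .$$

**Size of the fluctuations.** Put $\Delta_t=\eta_t-U_t$. By (6),
$$\Delta_{t+1}=\Delta_t-h\big(F(\eta_t)-HU_t\big)+O\big(\epsilon^2(\eta_t^2+\xi_t^2)\big).\tag{7}$$
Write $F(\eta_t)=k_t\eta_t$, with $k_t$ between positive constants. Since $\eta_t$ is bounded, the term $O(\epsilon^2\eta_t^2)$ can be absorbed by changing $k_t$ by $O(\epsilon)$. Thus
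$$\Delta_{t+1}=(1-hk_t)\Delta_t+O(\epsilon|U_t|+\epsilon^2|\xi_t|).$$
Taking norms gives $\|\Delta\|_4\lesssim\|U\|_4+\epsilon\|\xi\|_4$. By Lemma A.3,
$$\|\eta\|_4\lesssim\delta b^{-1/2},\qquad\text{and hence}\qquad\langle|\eta|^3\rangle\lesssim\epsilon\delta/b.\tag{8}$$

**Second moment.** Substituting $F(\eta)=H\eta+O(\eta^2)$ in (7) gives
$$\Delta_{t+1}=a\Delta_t+O(\epsilon\eta_t^2+\epsilon^2\xi_t^2).$$
Therefore $\|\Delta\|_2\lesssim\|\eta\|_4^2+\epsilon\|\xi\|_4^2\lesssim\epsilon/b$. Cauchy–Schwarz now gives $|\langle\eta^2-U^2\rangle|\lesssim\epsilon\delta/b$. With (8) and Lemma A.3,
$$\langle F^2\rangle=\tfrac12\epsilon vH\big(1-\Phi(\tau)\big)+O(\epsilon\delta/b).$$

**First moment.** Average (6), using $\langle\eta^+\rangle=\langle\eta\rangle$, $\langle\xi\rangle=0$ and $\langle\xi^2\rangle=v$. By (8) and Lemma A.3, $\langle\eta^2+|\eta\xi|+\epsilon\xi^2\rangle\lesssim\delta/b$. So
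$$-\langle F\rangle=\epsilon vA+O(\epsilon\delta/b).$$
Expand $W$ to second order and bound the cubic remainder by (8):
$$\bar w_z-W(q)=\epsilon v\Big[AW'(q)+\tfrac H4W''(q)\big(1-\Phi(\tau)\big)\Big]+O(\epsilon\delta/b).$$
Since $m\ge2$ implies $v\ge pq/(2b)$, this is (3). $\square$

### A.4 Exponential and Logistic Results

Unless stated otherwise, functions are evaluated at $\theta^*$. Put $c=\cos\theta^*$, $s=\sin\theta^*$, $u=Bs$ and $H_3=\partial_\theta^3C$. Then $0<s<Bc$ and $\mu_\pm=c\pm u$.

The optimal angle $\theta(r)$ solves $\partial_\theta C+(r-q)D=0$. Differentiating twice at $r=q$ gives
$$\theta_r=-D/H,\qquad H\theta_{rr}+H_3\theta_r^2+2D'\theta_r=0.$$
Since $W=\sin\theta(r)$, we obtain
$$K_0=\frac{cDA}{H},\qquad K_\infty=\frac DH\Big[cE+\frac D4\Big(s+\frac{cH_3}{H}\Big)\Big].\tag{9}$$
From $\mu_\pm''=-\mu_\pm$ we also get
$$2A=E+\ell''(c-u)(Bc+s)^2-\ell''(c+u)(Bc-s)^2.\tag{10}$$

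*Proof of Theorem 3.3.*

**Sign of $K_0$.** Both losses satisfy $\ell''(c-u)>\ell''(c+u)$. For the logistic loss, this holds because $\ell''$ is even and decreases on $[0,\infty)$. The values of $E$ for the exponential and logistic losses are, respectively,
$$2e^{-c}(u\cosh u-c\sinh u)\qquad\text{and}\qquad\frac{2u+2e^c(u\cosh u-c\sinh u)}{(1+e^{c+u})(1+e^{c-u})}.$$
Both are positive, since $u>\tanh u$ and $c<1$. Hence $A>0$ and $K_0>0$.

**Sign of $K_\infty$ for the exponential loss.** Give the two groups probabilities $\pi_+=pe^{-\mu_+}/C$ and $\pi_-=qe^{-\mu_-}/C$. Stationarity says that $\mathbb E_\pi\mu'=0$. With $V=B^2c^2-s^2>0$, both groups satisfy
$$\mu'^2=V-2s\mu',\qquad\mu=(1+s\mu')/c .$$
It follows that
$$\mathbb E_\pi\mu=1/c,\qquad\mathbb E_\pi\mu'^2=V,\qquad\mathbb E_\pi\mu\mu'=sV/c,\qquad\mathbb E_\pi\mu'^3=-2sV .$$
Differentiating $e^{-\mu}$ then gives
$$H=C\,\mathbb E_\pi[\mu'^2+\mu]=C(V+1/c),$$
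$$H_3=C\,\mathbb E_\pi[\mu'-3\mu\mu'-\mu'^3]=-CsV(3-2c)/c .$$
Therefore
$$s+\frac{cH_3}H=s\Big(1-\frac{(3-2c)V}{V+1/c}\Big)>-2s(1-c).\tag{11}$$
Also $D=2e^{-c}(Bc\cosh u+s\sinh u)$. So the bracket in (9) strictly exceeds
$$cE-\tfrac12(1-c)sD=e^{-c}Q\sinh u,\qquad Q\triangleq c(1+c)\,u\coth u-(1-c+c^2+c^3).$$
The bounds $u\coth u\ge1$ and $u\coth u\ge u\ge s^2/c$ give, respectively,
$$Q\ge(1-c)(c^2+c-1),\qquad Q\ge2c(1-c-c^2).$$
One of the two right sides is nonnegative. Hence $K_\infty>0$.

**Large $B$.** For either loss, stationarity reads
$$p\psi(c+u)-q\psi(c-u)=\frac{s}{Bc}\big(p\psi(c+u)+q\psi(c-u)\big).$$
The right side is positive, so $p\psi(u)>q\psi(1)$ and $u$ stays bounded. Hence $s=O(B^{-1})$ and $c=1-O(B^{-2})$. Moreover $u$ tends to the unique root $u_\infty>0$ of $p\psi(1+u)=q\psi(1-u)$.

For the exponential loss, $u_\infty=u_0$. Since $\cosh u_0=1/(2\sqrt{pq})$ and $\tanh u_0=p-q$, we have $C\to2\sqrt{pq}/e$ and
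$$D\sim\frac B{e\sqrt{pq}},\quad H\sim\frac{2B^2\sqrt{pq}}e,\quad 2A\sim\frac{B^2(p-q)}{e\sqrt{pq}},\quad E\to\frac{u_0-(p-q)}{e\sqrt{pq}} .$$
The left side of (11) is $O(B^{-3})$. Substitution in (9) completes (a).

For the logistic loss, put $P_\pm=\psi(1\pm u_\infty)$. Then $pP_+=qP_-$ and $P_+<P_-<1-P_+$. Since $\ell'''=-\psi(1-\psi)(1-2\psi)$,
$$B^{-3}H_3\to pP_+(P_--P_+)\big(2(P_++P_-)-3\big)<0 .$$
Also $D\asymp B$, $H\asymp B^2$ and $E=O(1)$. By (9), $K_\infty\to-\infty$. The sign change is unique because $\Phi$ is strictly decreasing. $\square$

*Proof of Corollary 3.4.* Put $\gamma=\frac12-\rho$. The Chernoff bound gives
$$\mathbb P(|q-\rho|>\gamma\rho)\le2e^{-\gamma^2\rho n/3}\le\zeta.$$
Outside this event, $q$ lies in a fixed compact subset of $(0,\frac12)$. On that set, the continuous functions $K_0$ and $K_\infty$ lie between positive constants. Apply (3), using $pq/(2b)\le v\le pq/b$, and decrease $\epsilon_0$ to absorb the error. $\square$

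*Proof of Proposition 3.5.* Write $C_{\rm SGD}=C+\frac\epsilon4R$, where
$$R=e^{-2w_y}\Big[(1+B^2)\big((q^2+\nu)e^{2Bw_z}+(p^2+\nu)e^{-2Bw_z}\big)-2(B^2-1)(pq-\nu)\Big]>0.$$
Both $C$ and $R$ decrease strictly in $w_y$, so minimizers lie on the right half of the circle.

The bracket is convex in $w_z$, and its derivative at $w_z=s$ is nonnegative exactly when $\nu\ge\nu_c$. The factor $e^{-2\cos\theta}$ has positive derivative on $[\theta^*,\pi/2]$. So $\nu\ge\nu_c$ implies $R'>0$ on that interval. Because $\theta^*$ minimizes $C$, every larger angle has a larger value of $C_{\rm SGD}$, and $\partial_\theta C_{\rm SGD}(\theta^*)>0$. Every minimizer therefore has $\theta<\theta^*$.

For the expansion, $\theta^*$ is the unique minimizer of $C$ and is nondegenerate. The implicit function theorem gives
$$\hat w_z-s=-\frac{\epsilon cR'(\theta^*)}{4H}+O(\epsilon^2).$$
On the circle, $R=(\partial_\theta C)^2+\bar N^2+\nu(D^2+E^2)$, where $\bar N=-w^\top\nabla C$. At $\theta^*$, we have $\bar N=C/c$ and $\bar N'=C\,\mathbb E_\pi[\mu'(1-\mu)]=-CsV/c$. Hence
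$$L_0=\frac{C^2sV}{2cH},\qquad L_1=\frac{c(DD'+EE')}{2H}.$$
Their asymptotics follow from those above, since $D'\sim2A$ and $E'=O(B)$. Finally, stationarity gives $qe^{2u}/p=(Bc-s)/(Bc+s)$. Thus $p^2-q^2e^{4u}\sim4p^2u_0/B^2$, while $e^{4u}-1\to(p-q)/q^2$. $\square$

### A.5 High-Dimensional Results

We prove Theorem 3.6. Both losses satisfy $\psi(0)\ge\frac12$ and $\ell(x),\psi(x),\ell''(x)\le e^{-x}$.

Write $x_i=y_iX_i=(1,By_iz_i,g_i)$. The vectors $g_i\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of the groups. Every iterate has the form
$$w=(w_y,w_z,w_g)=\frac1n\sum_i\beta_ix_i,\qquad\beta_i\ge0,$$
and using sample $i$ increases $\beta_i$ by $\epsilon m\,\psi(w^\top x_i)$.

By Bernstein's inequality and a union bound, with probability tending to one,
$$\max_{i,j}\big|g_i^\top g_j-\sigma^2d\,\mathbf 1_{i=j}\big|=O(\sigma^2\sqrt{d\log n}).$$
On this event, there is a deterministic $\chi=O(\Lambda^{-1}+n\sqrt{\log n/d})=o(1)$ such that every $\beta\ge0$ satisfies
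$$|w^\top x_i-\Lambda\beta_i|\le\chi\Lambda\beta_{\max},\qquad\|w_g\|^2\le2\Lambda\beta_{\max}^2.\tag{12}$$
With $\mathsf N$ the standard normal distribution function,
$$\mathrm{WGA}=\mathsf N\Big(\frac{w_y-B|w_z|}{\sigma\|w_g\|}\Big).\tag{13}$$

#### A.5.1 Gradient Descent

Put $\Lambda_\pm=(1\pm2\chi)\Lambda$ and $\lambda=\Lambda_+/\Lambda_-$, and take $n$ large enough that $\chi\le\frac16$, so that $\lambda\le2$. We claim that $\epsilon/2\le\beta_i\le\lambda\beta_j$ for all $i,j$ and all $t\ge1$.

After the first step, all coefficients equal $\epsilon\psi(0)$. If the claim holds at some time, then (12) gives $\Lambda_-\beta_i\le w^\top x_i\le\Lambda_+\beta_i$. The function $f(\beta)=\beta+\epsilon\psi(\Lambda_-\beta)$ increases on $[\epsilon/2,\infty)$, because there
$$f'\ge1-\epsilon\Lambda_-e^{-\epsilon\Lambda_-/2}\ge1-2/e .$$
So the next coefficients satisfy
$$\beta_i^+\le f(\beta_i)\le f(\lambda\beta_j)=\lambda\beta_j+\epsilon\psi(\Lambda_+\beta_j)\le\lambda\beta_j^+ ,$$
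which proves the claim.

All training margins are therefore positive. Since $w_y$ is the mean of the $\beta_i$, we have $\beta_i=(1+O(\chi))w_y$. Thus
$$Bw_z/w_y=B^2(1-2q)+O(\chi),\qquad\sigma\|w_g\|/w_y=O(\sigma\sqrt\Lambda)=o(1).$$
As $q\to\rho$ in probability and $B^2(1-2\rho)>1$, equation (13) proves (a).

#### A.5.2 Stochastic Gradient Descent

Constants may now depend on $\kappa$. Note that $\epsilon\to0$, and take $n$ large enough that $\epsilon m\in[\kappa/2,2\kappa]$.

**The first epoch.** The samples arrive i.i.d., so $g_i$ is independent of the iterate $w^{(t)}$ at which it is first used. A Gaussian tail bound and Kolmogorov's maximal inequality give, with probability tending to one,
$$|g_i^\top w_g^{(t)}|\le2\sigma\sqrt{\log n}\,\|w_g^{(t)}\|\quad\text{at every first use},\tag{14}$$
$$\max_{k\le m}\Big|\frac1m\sum_{j<k}(r_j-\rho)\Big|\le n^{-1/3}.\tag{15}$$

Let $e_t=\|(w_y^{(t)},w_z^{(t)})-\widetilde w(\epsilon t)\|$. Call step $t<m$ *regular* if $e_t\le1$ and $|g_i^\top w_g^{(t)}|\le1$ throughout its batch. A regular step sees bounded margins. It therefore assigns its samples coefficients in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$.

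Suppose that all steps before $t\le m$ are regular. By (12) and (14), the noise terms in the first-epoch steps up to $t$ are $O(\sqrt{\sigma^2\Lambda\log n})=o(1)$. Each step $j<t$ thus changes $(w_y,w_z)$ by $-\epsilon\nabla C_{r_j}(w_y,w_z)+o(\epsilon)$, uniformly in $j$. Comparison with the flow gives, for $k\le t$,
$$e_k\le O(\epsilon)\sum_{j<k}e_j+\Big\|\epsilon\sum_{j<k}(r_j-\rho)\,(\nabla C_1-\nabla C_0)(\widetilde w(\epsilon j))\Big\|+o(1).$$

The path $(\nabla C_1-\nabla C_0)(\widetilde w(\cdot))$ has bounded variation on $[0,2\kappa]$. So summation by parts and (15) bound the middle term by $O(n^{-1/3})$. Grönwall's inequality gives $e_t=o(1)$, uniformly in $t$. By induction every step is regular, $e_m=o(1)$, and all $\beta_i$ lie in $[\beta_-,\beta_+]$ after the first epoch.

**Later epochs.** Put $c_3=\beta_-/4$. Coefficients never decrease. As long as $\beta_{\max}\le\beta_++1$, inequality (12) shows that every margin is at least $2c_3\Lambda$. An epoch then adds at most $2\kappa e^{-2c_3\Lambda}$ to each coefficient.

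Over $\lceil e^{c_3\Lambda}\rceil$ epochs these additions total $o(1)$, so the condition on $\beta_{\max}$ persists. This proves the claims on training error, training loss and $(w_y,w_z)$. Also $\sigma\|w_g\|=o(1)$ by (12). By (13), it remains to find the sign of $\widetilde w_y-B|\widetilde w_z|$.

**The threshold.** Put $Y=\widetilde w_y$, $Z=B\widetilde w_z$ and $M=Y-Z$. The flow is
$$\dot Y=(1-\rho)\psi(Y+Z)+\rho\psi(M),\qquad\dot Z=B^2\big[(1-\rho)\psi(Y+Z)-\rho\psi(M)\big].$$
Since $\dot Z>0$ whenever $Z=0$, we have $Z>0$ at positive times. Moreover
$$\dot M=(B^2+1)\rho\,\psi(M)-(B^2-1)(1-\rho)\psi(2Y-M).$$
As $B>1$ and $\psi$ decreases, this has the form $\dot M=\Gamma(t)-k(t)M$. Here $k\ge0$ is continuous, and
$$\Gamma=(B^2+1)\rho\,\psi(0)-(B^2-1)(1-\rho)\psi(2Y)$$
is strictly increasing in time.

Initially $\dot M=\psi(0)(1-B^2(1-2\rho))<0$. If $M$ stayed negative, then $\dot Y\ge\rho\psi(0)$ would force $Y\to\infty$. Then $\dot M\ge\Gamma\to(B^2+1)\rho\psi(0)>0$, a contradiction.

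So $M$ has a first positive zero $\kappa_c$, and $\Gamma(\kappa_c)=\dot M(\kappa_c)\ge0$. Afterwards $\Gamma>0$, and variation of constants gives $M>0$. This proves (b).

**The exponential loss.** Now let $u_0=\frac12\log\frac{1-\rho}\rho$. The flow satisfies
$$\frac{dZ}{dY}=B^2\tanh(u_0-Z),\qquad\dot Y=2\sqrt{\rho(1-\rho)}\,e^{-Y}\cosh(u_0-Z).$$
Hence $Y\to\infty$ and $\sinh(u_0-Z)=e^{-B^2Y}\sinh u_0$. So $Z$ is a bounded, strictly concave function of $Y$, and $Z/Y$ decreases strictly from $B^2\tanh u_0=B^2(1-2\rho)$ to $0$.

At time $\kappa_c$ we have $Y=Z\triangleq Y_c<u_0$, and therefore
$$\kappa_c=\int_0^{Y_c}\frac{e^Y\,dY}{2\sqrt{\rho(1-\rho)}\cosh(u_0-Z)}<\frac{e^{u_0}-1}{2\sqrt{\rho(1-\rho)}}=\frac1{2\rho}-\frac1{2\sqrt{\rho(1-\rho)}} .$$
As $B\to\infty$, we have $Z\to u_0$ at each fixed $Y>0$. Thus $Y_c\to u_0$, and dominated convergence gives equality in the limit. $\square$
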